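# Publishing Strategies for an Unknown Martingale Gas Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** A layer 2 chain must decide when to publish its transactions on the base layer, trading gas fees against delay. Optimal policies for this problem are computed from the law of the gas price. We ask what that law is worth to an agent who already knows that the price is *fair*, meaning that its discounted value is a supermartingale. We work in the model of Bar-On and Mansour, where a batch of $n$ transactions takes $\alpha n+\beta$ gas.

If $\alpha=0$ or $\beta=0$, a deterministic policy that does not know the law comes within a factor $2$ of the best policy that does, and a randomized one within $e/(e-1)$. If both parameters are positive, the factors are $2+\beta/\alpha$ and $1/(1-e^{-\alpha/(\alpha+\beta)})$. These bounds hold for all delay costs and any volatility. They are tight in the worst case over delay costs, even if those are known in advance. If all transactions share one non-decreasing delay function, the best deterministic factor valid for all parameters is $(3+\sqrt5)/2$. For arbitrary delay costs, we also find the exact factors when the price is only within a factor $K$ of fair.

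## 1 Introduction

Rollups and oracles work outside a base layer such as Ethereum and report to it from time to time. Each report is paid for at the current gas price, which is volatile. Holding a report back may lower the bill, but users then wait longer for finality or read stale data.

Bar-On and Mansour [1] model this trade-off as a Markov decision process in which the agent knows how the price evolves. For optimistic rollups they specialize to a log-normal price with no upward drift, and they single out the martingale case. This combines two assumptions. The first is qualitative: gas is not expected to become more expensive. The second fixes the entire law of the price, and their simulations suggest that it fits Ethereum only roughly.

We keep the first assumption and drop the second. *If the agent knows only that the price has no upward drift, how close can it come to an agent who knows the law of the price?*

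### 1.1 Our Contributions

Call the price fair if its discounted value is a supermartingale. The table gives the best factor that can be guaranteed for all fair prices without knowing their law. Each row is a worst case over the stated class of delay costs.

| Publishing cost | Delay costs | Deterministic | Randomized |
|---|---|---|---|
| $\alpha=0$ or $\beta=0$ | arbitrary | $2$ | $e/(e-1)$ |
| given $\alpha,\beta>0$ | arbitrary | $2+\beta/\alpha$ | $1/(1-e^{-\alpha/(\alpha+\beta)})$ |
| worst case over $\alpha,\beta$ and the discount | one non-decreasing function | $(3+\sqrt5)/2$ | open |

The upper bounds come from *counting delay in gas*: every delay cost is divided by the price at the time it is incurred. This turns an unknown fair price into a constant price with unpredictable delay costs, at no loss.

The lower bounds in the first two rows come from a converse. A fair price can make known delay costs behave like unknown ones.

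The last row needs a new algorithm, which decides how many transactions that are not yet urgent should join a batch. It handles fixed and per-transaction gas costs together, a case left open in [1].

We then relax fairness in two ways.

- If speculation on gas can return at most a known factor $K$ in expectation, we find the exact deterministic and randomized factors for arbitrary delay costs, for all $\alpha,\beta,K$.
- If $\alpha\beta=0$ and a publication's expected price rises by at most $\kappa$ times the smallest delay cost per step, we obtain the factor $2+\kappa$. This covers the mean-reverting dynamics of [1] when delay costs are bounded away from zero.

Finally, we show that the threshold stated in [1] to be optimal for log-normal martingale prices is not optimal. Its cost exceeds the optimum by an unbounded factor as the discount factor tends to one.

### 1.2 Related Works

The publishing problem was introduced by Mamageishvili and Felten [2] and generalized in [1]. Wang, Crapis and Moallemi [3] prove a threshold structure in a related model with known dynamics. Theorem 2 of [1] needs no assumption on prices. It requires $\alpha=0$ and a common delay function satisfying a growth condition, and gives a factor of about $8$ for linear delay. We restrict the drift of the price instead, and allow every cost function in the model.

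At a constant price and with $\alpha=0$, the problem is a form of TCP acknowledgment. The factors $2$ and $e/(e-1)$ are classical there and in ski rental [4,5,6]. The policies of Section 4 are those of [5] and [7], run in different units and with different parameters. Ski rental with changing prices appears in [8,9], and ski rental against an optimum that knows a distribution appears in [10]. Changing the unit of account is a standard tool in finance [11].

The closest result is due to Hsu and Tseng [12]. For a fixed update cost that varies adversarially within a multiplicative range $R$, they obtain the asymptotically optimal factor $1/(1-e^{-1/R})$, without observing the current cost. Our policies do observe the price. For $\alpha=0$ they achieve the same expression with $K\le R$ in place of $R$, and a martingale has $K=1$ even if its range is unbounded. Naor and Tsachor [13] handle arbitrary time-dependent opening costs using predictions of future costs.

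Publishing with $\alpha,\beta>0$ is related to joint replenishment. The idea of adding items to an order early, within a budget, comes from [14]. Shmoys, Suriyanarayana and Umboh [15] tune such a budget to obtain the upper bound $(3+\sqrt5)/2$ for a different problem, lot sizing with holding and delay costs. Hiding a few urgent items among many is the usual source of lower bounds when future delays are unknown [16,17]. We use it when the delays are known.

### 1.3 Outline

Section 2 sets up the model. Section 3 gives the reduction and its converse. Sections 4 and 5 treat arbitrary and global delay costs. Section 6 returns to the price dynamics of [1], and Section 7 concludes. The proofs are in Appendix A.

## 2 Preliminaries

We use the model of [1], with transaction indices shifted by one. At step $t=1,2,\dots$, transaction $H_t$ joins the queue $Q_t$ of pending transactions. The agent sees the price $P_t\ge0$ and publishes a set $N_t\subseteq Q_t$.

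### 2.1 Cost

Publishing a set $N$ takes
$$C^{(\mathrm p)}(N)=\alpha|N|+\beta\,\mathbf 1[N\ne\emptyset]$$
gas, where $\alpha,\beta\ge0$ and $b\triangleq\alpha+\beta>0$. Leaving $H_j$ pending at step $t$ costs $c_{j,t}=C^{(\mathrm d)}_{H_j}(t-j+1)\ge0$. The delay cost is *global* if all transactions have the same function $C^{(\mathrm d)}$. For a discount factor $0<\gamma<1$, the cost of a policy $\pi$ is
$$C(\pi)=\mathbb E\sum_{t\ge1}\gamma^tC_t,\qquad C_t=P_t\,C^{(\mathrm p)}(N_t)+\sum_{H_j\in Q_t\setminus N_t}c_{j,t}.$$

Prices are integrable and adapted to a filtration $(\mathcal F_t)$. They need not be Markov. Let $C^*$ be the infimum of $C(\pi')$ over all adapted policies $\pi'$. Such policies may use the law of the price and any side information in $\mathcal F_t$.

**Definition 1.** A policy is *model-free* if it uses only the prices seen so far, the delay functions, the numerical parameters of the problem, and independent random bits. It is *$r$-optimal* for a class of price processes if $C(\pi)\le rC^*$ for every process in the class.

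At step $t$, our policies use only the delay costs $c_{j,s}$ with $j\le s\le t$. Our lower bounds allow the policy to know all delay functions from the start.

### 2.2 Price Dynamics

**Definition 2.** For $K\ge1$, the price is *$K$-fair* if there is a supermartingale $(U_t)$ with
$$\gamma^tP_t\le U_t\le K\gamma^tP_t\qquad\text{for all }t.$$
It is *fair* if this holds with $K=1$.

Taking $U$ to be the Snell envelope gives an interpretation. A trader who could buy gas and resell it at a stopping time could not expect to multiply the discounted stake by more than $K$.

**Examples.** The dynamics $P_{t+1}=P_te^{\mathcal N(\mu,\sigma^2)}$ with $\mu\le-\sigma^2/2$, used in [1], are fair. So is every non-negative martingale, including ones with jumps or changing volatility. Every process with values in $[p,Kp]$ is $K$-fair, with $U_t=Kp\gamma^t$.

A $K$-fair price that reaches zero stays there. From that step on, our policies publish everything for free, and we set all quantities measured in gas to zero.

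## 3 Counting Delay in Gas

A natural rule is to publish once the accumulated delay cost reaches the current cost of publishing. This rule fails for fair prices. Let $b=1$, let $H_1$ cost $1$ per step, and let all other delays be free. Let $P_t=t+1$ with probability $2/(t+1)$, the price having otherwise dropped to zero for good. This is a martingale. Publishing at once costs at most $2$. The rule waits for the drop and pays $\sum_t2\gamma^t/(t+1)$, which is unbounded as $\gamma\to1$.

The rule's savings do not grow when the price does. Suppose instead that the agent imagines buying $c/P_t$ units of gas whenever it suffers a delay cost $c$. The next lemma says that, at a fair price, such an account pays out no more in expectation than was paid in.

**Lemma 1.** Let $(U_t)$ be a non-negative supermartingale. Let $a_t,s_t\ge0$ be adapted, with $\sum_{u\le t}a_u\le\sum_{u\le t}s_u$ for all $t$. Then $\mathbb E\sum_tU_ta_t\le\mathbb E\sum_tU_ts_t$.

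### 3.1 Reduction to a Constant Price

In the *unit-price problem* the price is always $1$ and there is no discount. The delay costs $d_{1,t},\dots,d_{t,t}$ are revealed only at step $t$. An algorithm is *$r$-competitive* on a class of inputs if, for every such input and every $T$, its expected cost through step $T$ is at most $r$ times that of any schedule. There is no extra charge for transactions still pending after step $T$.

**Theorem 1.** Suppose the numbers $d_{j,t}=c_{j,t}/P_t$ always form an input on which a given unit-price algorithm is $r$-competitive. Running the algorithm on them is a model-free policy that is $rK$-optimal for $K$-fair prices.

### 3.2 A Converse

The reduction discards the agent's knowledge of future delay costs. To show that this knowledge does not help in the worst case, we use a finite game.

**Definition 3.** The *hidden-weight game* has $n$ transactions, all present at the start, $m$ rounds, and a finite set $V\subset\mathbb R^n_{\ge0}$. In round $k$ the algorithm sees a vector $v_k\in V$ and publishes a set $N$. It pays $w_k$ times the sum of $C^{(\mathrm p)}(N)$ and the entries of $v_k$ for the transactions left pending. The weights $w_k\in[1,K]$ are never shown to it. We write $\mathrm{ALG}$ for its total cost and $\mathrm{OPT}$ for the least cost of any schedule.

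**Theorem 2.** Fix $\alpha,\beta,\gamma,K$. Suppose that for every choice of non-decreasing delay functions, some model-free policy is $r$-optimal for $K$-fair prices. Then for all $n,m,V$ and $\varepsilon>0$, the game has an algorithm with
$$\mathbb E[\mathrm{ALG}]\le r\,\mathrm{OPT}+\varepsilon\tag{1}$$
for all sequences of vectors and weights. If the policies are deterministic, so is the algorithm.

The proof places every vector of $V$ in the delay functions, each on a much larger scale than the one before. The level of the price then selects the vector that counts.

## 4 Arbitrary Delay Cost

We split the transactions into *pools*. If $\alpha=0$, they all form one pool and we set $L=1$. If $\alpha>0$, each transaction is its own pool and we set $L=1+\beta/\alpha$. In both cases, publishing the pending transactions of a pool takes $b$ gas, and
$$\text{a set }N\text{ meets at most }L\,C^{(\mathrm p)}(N)/b\text{ pools.}\tag{2}$$
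Pools published in the same step are sent as one batch.

Let $r_{\mathrm{det}}$ be the larger root of $(r-1)(r-KL)=K^2L$, and let
$$r_{\mathrm{rand}}=\frac1{1-e^{-1/(KL)}}.$$

**Deterministic policy.** Each pool has a counter, initially zero. At step $t$, add $c_{j,t}/P_t$ to it for every pending $H_j$ in the pool. If the counter is now at least $z=Kb/(r_{\mathrm{det}}-1)$, publish the pool and reset the counter.

**Randomized policy.** Draw $\xi$ uniformly from $[0,1)$. Each pool has a clock $X$. Let $x_j$ be the distance that the clock of $H_j$'s pool has moved since the start of step $j$. Call $H_j$ *active* while $x_j<1$, whether or not it has been published. At step $t$, run the equation
$$b\,\dot X=\sum_{\text{active }H_j\text{ in the pool}}\frac{c_{j,t}}{P_t}\,(r_{\mathrm{rand}}-1+x_j)\tag{3}$$
for one unit of time. Publish the pool if $X$ passes a point of $\xi+\mathbb Z$.

**Theorem 3.** For all delay costs, these policies are respectively $r_{\mathrm{det}}$-optimal and $r_{\mathrm{rand}}$-optimal for $K$-fair prices.

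**Theorem 4.** Fix $\alpha,\beta,\gamma,K$. For every $r<r_{\mathrm{det}}$, there are non-decreasing delay functions for which no deterministic model-free policy is $r$-optimal for $K$-fair prices. The same holds for randomized policies and every $r<r_{\mathrm{rand}}$.

For $K=1$ we have $r_{\mathrm{det}}=L+1$, which gives the first two rows of the table. For example, a zero-knowledge rollup ($\alpha=0$) facing a fair price is $2$-optimal if it publishes whenever its delay since the last publication, counted in gas, reaches $\beta$.

## 5 Global Delay Cost

The factor $2+\beta/\alpha$ is large when transactions are cheap compared with the overhead, because the agent cannot tell which of them will become urgent. A global non-decreasing delay cost removes this difficulty. Whatever the price does, the input is *ordered*:
$$d_{1,t}\ge d_{2,t}\ge\dots\ge d_{t,t}.$$
The agent must still decide how far along the queue each batch should reach.

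Assume $\alpha,\beta>0$. Let $\varphi=(1+\sqrt5)/2$, and set
$$r=\varphi^2=\frac{3+\sqrt5}2,\qquad Z^*=\beta+\frac{\alpha+\beta}{\varphi}.$$
We describe a process in continuous time, in which step $t$ lasts one unit and $H_t$ arrives at its start. Each transaction has a *level* $y_j$. The level starts at zero and rises at rate $d_{j,t}=c_{j,t}/P_t$, even after publication, until it reaches $\alpha$. The transaction is then *mature*. A fund $Z$ starts at zero and receives income from each $H_j$ at the following rate.

| | not mature | mature |
|---|---|---|
| pending | $(r-2)\,d_{j,t}$ | $(r-1)\,d_{j,t}$ |
| published | $r\,d_{j,t}$ | $0$ |

Whenever the oldest pending transaction is mature and $Z\ge Z^*$, the process publishes the longest prefix $N$ of the queue, oldest first, that satisfies
$$\beta+\sum_{H_j\in N}(\alpha-y_j)\le Z.$$
It deducts the left side from $Z$. At step $t$, the *fund policy* simulates that step of the process and publishes, as one batch, everything the process publishes during it.

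**Theorem 5.** For all $\alpha,\beta>0$ and every global non-decreasing delay cost, the fund policy is $\varphi^2K$-optimal for $K$-fair prices. In particular, it is $\varphi^2$-optimal for fair prices.

**Theorem 6.** For every $r_0<\varphi^2$, there are $\alpha,\beta,\gamma$ and a global non-decreasing delay cost for which no deterministic model-free policy is $r_0$-optimal for fair prices.

## 6 Rollup Price Dynamics

### 6.1 Log-Normal Martingale

The rollup model of [1] has $\alpha=1$, $\beta=0$ and $C^{(\mathrm d)}(i)=2ci$. For log-normal prices with $\mu=-\sigma^2/2$, Corollary 3 of [1] states that it is optimal to publish a transaction of age $x$ when the price is at most $\lambda(x)=2cx/(1-\gamma)$.

The derivation compares publishing now with waiting a fixed number of steps. An agent who waits can also choose the number of steps after seeing later prices, and this option can be worth a great deal.

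**Proposition 1.** In this model, fix $c,\sigma,P_1>0$. As $\gamma\to1$, the optimal cost $C^*$ stays bounded, while the cost of the threshold $\lambda$ tends to infinity.

The deterministic policy of Section 4 costs at most $2C^*$ here. For $\gamma$ close to one it therefore beats this threshold by an arbitrarily large factor.

### 6.2 Upward Drift

A mean-reverting price drifts upward when it is low, and it may be $K$-fair only for large $K$. In that case it is better to compare the drift with the cost of delay. Suppose that all delay costs are at least $c_{\min}>0$ and that, for a known $\kappa\ge0$,
$$\mathbb E[\gamma P_{t+1}\mid\mathcal F_t]\le P_t+\kappa\,c_{\min}/b.\tag{4}$$
Every price update $R$ that is monotonically non-expansive in the sense of [1] satisfies (4) for some finite $\kappa$. Indeed, $\mathbb E[R(P)]$ is non-decreasing and $\mathbb E[R(P)]-P$ is non-increasing, so the latter is bounded above.

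Give each pool a number $x$, initially zero. At step $t$, let $c$ be the total delay cost of its pending transactions, if it has any. If $bP_t(1-x)\le c$, publish the pool and reset $x$. Otherwise replace $x$ by the solution $x'$ of
$$bP_t(x'-x)=c\,(1+\kappa-\kappa x').\tag{5}$$
For $\kappa=0$ and $\alpha\beta=0$, this is the deterministic policy of Section 4 with $K=1$.

**Theorem 7.** If $\alpha\beta=0$ and all delay costs are at least $c_{\min}$, this policy is $(2+\kappa)$-optimal for prices satisfying (4).

## 7 Conclusion

When the gas price is fair, knowing its law improves the publishing cost by a factor that is bounded independently of the volatility. We found the worst-case factor for arbitrary delay costs, and for deterministic policies under a global non-decreasing delay cost.

The randomized factor for global delay costs remains open, as does a version of Theorem 7 with $\alpha,\beta>0$. Our lower bounds use abrupt price moves and specially chosen delay functions. Smaller factors may be possible for a particular delay function, or for prices that respect Ethereum's per-block limits.

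## A Proofs

Throughout, $\pi'$ is an arbitrary adapted policy and $C'_t$ is its cost at step $t$.

### A.1 Lemma 1

Let $\Delta_t=\sum_{u\le t}(s_u-a_u)\ge0$, with $\Delta_0=0$. Then
$$U_t\Delta_t+U_ta_t=U_t\Delta_{t-1}+U_ts_t.$$
For $t\ge2$ we have $\mathbb E[U_t\Delta_{t-1}]\le\mathbb E[U_{t-1}\Delta_{t-1}]$, because $\Delta_{t-1}$ is non-negative and $\mathcal F_{t-1}$-measurable. All terms are non-negative, so induction gives
$$\mathbb E[U_T\Delta_T]+\mathbb E\sum_{t\le T}U_ta_t\le\mathbb E\sum_{t\le T}U_ts_t.$$
Drop the first term and let $T\to\infty$. ∎

### A.2 Theorem 1

Let $a_t$ be the algorithm's unit-price cost at step $t$, averaged over its random bits. Let $s_t=C'_t/P_t$. Both are adapted. On each price path, $s_t$ is the unit-price cost of the schedule chosen by $\pi'$, so $\sum_{u\le t}a_u\le r\sum_{u\le t}s_u$. By Lemma 1,
$$C(\pi)=\mathbb E\sum_t\gamma^tP_ta_t\le\mathbb E\sum_tU_ta_t\le r\,\mathbb E\sum_tU_ts_t\le rK\,C(\pi').\qquad∎$$

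### A.3 Theorem 2

**Delay costs.** Write $V=\{v^1,\dots,v^q\}$, and let $\bar v$ be the largest entry of these vectors. Put $T=n+mq$ and take $M\ge\max(2,K/\gamma)$. Assign step $t=n+(k-1)q+i$, where $1\le i\le q$, to round $k$, and set $u_t=v^i$. Also assign steps $1,\dots,n$ to round 1, with $u_t=0$. Define
$$c_{j,t}=\sum_{s\le\min(t,T)}M^{2s}u_{s,j}\quad(j\le n),\qquad c_{j,t}=0\quad(j>n).$$
These costs are non-decreasing in $t$ and do not depend on the input of the game. Let $\pi$ be an $r$-optimal model-free policy for them.

**Prices.** Fix vectors $(v_k)$ and weights $(w_k)$. Call step $n+(k-1)q+i$ *selected* if $v^i=v_k$. Put $p_t=M^{2t}$ at selected steps and $p_t=M^{2t+1}$ at all other steps $t\le T$. For $j\le n$, the ratio $c_{j,t}/p_t$ lies in $[v_{k,j},\,v_{k,j}+2\bar v/M]$ at the selected step of round $k$. At other steps it lies in $[0,\,2\bar v/M]$.

Let $w(t)$ be the weight of the round containing $t$. Put $\rho_t=w(t)/(\gamma^tp_t)$ for $t\le T$, and $\rho_t=0$ afterwards. Since $p_{t+1}\ge Mp_t$ and $\gamma M\ge K$, we have $1\ge\rho_1\ge\rho_2\ge\cdots$. Choose a random integer $\theta\ge0$ with $\Pr[\theta\ge t]=\rho_t$, and set $P_t=p_t$ for $t\le\theta$ and $P_t=0$ for $t>\theta$.

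In the filtration generated by the prices,
$$U_t=K\gamma^tP_t/w(t)=K\,\mathbf 1[t\le\theta]/\rho_t$$
is a martingale through step $T$. Extended by zero, it shows that the price is $K$-fair. A cost $C_t$ paid on the event $\{t\le\theta\}$ contributes exactly $w(t)C_t/p_t$ to the expected discounted cost.

**The algorithm.** The path $(p_t)$ through the end of round $k$ depends only on $v_1,\dots,v_k$. In round $k$, simulate $\pi$ on this path and publish those of $H_1,\dots,H_n$ that it publishes during the round. Merging batches does not increase gas. Every transaction left pending was also left pending by $\pi$ at the selected step. Hence $\mathbb E[\mathrm{ALG}]\le C(\pi)$.

Conversely, an adapted policy can follow an optimal schedule of the game at the selected steps, and publish everything once the price is zero. Hence $C^*\le\mathrm{OPT}+2KnT\bar v/M$. Taking $M$ large gives (1). ∎

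### A.4 Theorem 3

Write $d_{j,t}=c_{j,t}/P_t$. For each policy we define adapted *charges* $y_{j,t}\in[0,d_{j,t}]$ and a constant $Y$ with the following property.

> (∗) For every step $\tau$ and every pool, the transactions of the pool that arrived by step $\tau$ receive total charge at most $Y$ in steps $t\ge\tau$.

Call $y_{j,t}$ *early* if $\pi'$ leaves $H_j$ pending at step $t$, and *late* otherwise. Let $e_t$ and $l_t$ be the total early and late charges at step $t$. Split $C(\pi')=D'+G'$ into its delay and publishing parts.

By (∗) and (2), the late charges through any step are at most $YL/b$ times the gas that $\pi'$ has used through that step. Using $y_{j,t}\le d_{j,t}$ for the first inequality and Lemma 1 for the second, we get
$$\mathbb E\sum_t\gamma^tP_te_t\le D',\qquad\mathbb E\sum_tU_tl_t\le\frac{YKL}b\,G'.\tag{6}$$

**Deterministic policy.** Let $r=r_{\mathrm{det}}$. The charges are the additions to the counter. In a publishing step, scale them down so that the counter ends at exactly $z$. Then (∗) holds with $Y=z$, since the transactions in question have all left the queue by the pool's next publication.

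The policy's delay cost at step $t$ is at most $P_t(e_t+l_t)$. Its gas through any step is at most $b/z$ times the charges through that step. By Lemma 1 and (6),
$$\begin{aligned}
C(\pi)&\le\mathbb E\sum_t\Big(\gamma^tP_t+\frac bzU_t\Big)(e_t+l_t)\\
&\le\Big(1+\frac{Kb}z\Big)D'+\Big(1+\frac bz\Big)\frac{zKL}b\,G'.
\end{aligned}$$
The first coefficient is $r$ by the choice of $z$. The second is $KL+K^2L/(r-1)$, which is also $r$.

**Randomized policy.** Let $r=r_{\mathrm{rand}}$. Let $y_{j,t}$ be $d_{j,t}$ times the time for which $H_j$ is active during step $t$. The clocks and charges do not depend on $\xi$.

A pool is published at step $t$ with probability at most the distance its clock moves in that step. Transaction $H_j$ is left pending with probability $(1-x_j)^+$, evaluated at the end of the step, when this quantity is smallest. By (3), the average of $C_t/P_t$ over $\xi$ is therefore at most
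$$\int_{\text{step }t}\ \sum_{\text{active }H_j}d_{j,t}\big[(r-1+x_j)+(1-x_j)\big]=r\,(e_t+l_t).$$

To check (∗), let $x$ be the distance the pool's clock has moved since the start of step $\tau$. Every $H_j$ in the pool with $j\le\tau$ has $x_j\ge x$. These transactions are thus inactive once $x\ge1$. Before then, (3) shows that they are charged at total rate at most $b\dot x/(r-1+x)$. So (∗) holds with
$$Y=b\ln\frac r{r-1}=\frac b{KL}.$$
Now (6) gives $C(\pi)\le r\,\mathbb E\sum_t\gamma^tP_t(e_t+l_t)\le r(D'+G')$. ∎

### A.5 Theorem 4

Suppose an $r$-optimal policy exists for all non-decreasing delay functions. Apply Theorem 2 with $\varepsilon<\min(1,b)$. Let $V$ consist of the zero vector and, for each transaction, the vector that gives it delay $\delta$ and gives the others zero. We call that transaction the *target* of the round.

All our inputs begin with $v_1=0$ and have at most $h$ targets. If $\alpha=0$, take $h=n=1$. If $\alpha>0$, take $h$ large and $n$ much larger. Then $\alpha+\beta/h$ equals $b/L$ in the first case and tends to $b/L$ in the second.

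We use two consequences of (1).

- The all-zero input has $\mathrm{OPT}=0$. So the algorithm publishes in round 1 with probability at most $\varepsilon/b$.
- A schedule can publish all targets in round 1. So with unit weights, $\mathbb E[\mathrm{ALG}]\le\Lambda\triangleq r(\alpha h+\beta)+1$.

**Deterministic algorithms.** From round 2 on, choose a pending transaction and target it until it is published. Do this $h$ times, then use zero vectors.

The algorithm does not publish in round 1. If $\alpha>0$ and $n>\Lambda/\alpha$, it never publishes all $n$ transactions. Hence a target is available whenever one is needed. In each round with a target, the algorithm either publishes it or pays $\delta$. So for $m>1+h+\Lambda/\delta$, all $h$ targets are published, in distinct rounds. Let $hz$ be the total unweighted delay paid.

The algorithm's actions do not depend on the weights. First give weight $K$ to the $h$ rounds in which a target is published, and weight $1$ to the rest. Comparing with the schedule that never publishes, and dividing by $h$, gives
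$$z+Kb\le r(z+K\delta)+\varepsilon.$$
Next give weight $1$ to round 1 and weight $K$ to the rest. Comparing with publishing all targets in round 1 gives
$$K(z+b)\le r(\alpha+\beta/h)+\varepsilon.$$
For small $\delta$ and $\varepsilon$, the first inequality forces $r>1$ and bounds $z$ from below. Substitute that bound into the second. Let $\delta,\varepsilon\to0$ and, if $\alpha>0$, let $h\to\infty$. This yields
$$K\Big(\frac{Kb}{r-1}+b\Big)\le\frac{rb}L,$$
that is, $(r-1)(r-KL)\ge K^2L$. Since $r>1$, it follows that $r\ge r_{\mathrm{det}}$.

**Randomized algorithms.** Give weight $1$ to round 1 and weight $K$ to the rest. Let $\delta=b/\ell$ for an integer $\ell\ge2$, and let $m=1+h\ell^2$. Draw $h$ targets independently and uniformly. Target $i$ is used for $G_i$ consecutive rounds, where the $G_i\in\{1,\dots,\ell^2\}$ are independent and
$$\Pr[G_i\ge k]=(1-1/\ell)^{k-1}\qquad(1\le k\le\ell^2).$$
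The targets follow one another, and zero vectors fill the remaining rounds.

Condition on the algorithm's random bits and on the history before the rounds of target $i$. Suppose this target is still pending. If the algorithm would publish it in the $k$-th of these rounds, its expected unweighted cost in them is at least
$$\delta\sum_{s=1}^{k-1}(1-1/\ell)^{s-1}+b(1-1/\ell)^{k-1}=b.$$
If it would not publish the target within $\ell^2$ rounds, that cost is at least $\delta\,\mathbb E[G_i]\ge b(1-e^{-\ell})$.

The probability that target $i$ is already published is at most $\eta$, where $\eta=\varepsilon/b$ if $\alpha=0$ and $\eta=\Lambda/(\alpha n)$ otherwise. In the second case we use that the target is independent of the past and that at most $\Lambda/\alpha$ transactions are published in expectation. Thus
$$\mathbb E[\mathrm{ALG}]\ge Khb\,(1-e^{-\ell})(1-\eta).$$

Publishing in round 1 the targets with $K\delta G_i>b/L$ shows that
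$$\mathrm{OPT}\le\beta\,\mathbf 1[\alpha>0]+\sum_i\min(K\delta G_i,\,b/L).$$
As $\ell\to\infty$, the variable $\delta G_i$ converges in law to an exponential variable with mean $b$. The expectation of each minimum therefore tends to $Kb(1-e^{-1/(KL)})$.

Average (1) over the input. Let $\varepsilon,\eta\to0$, then $\ell\to\infty$, and then $h\to\infty$ if $\alpha>0$. We obtain $1\le r(1-e^{-1/(KL)})$. ∎

### A.6 Theorem 5

By Theorem 1, it suffices to prove $r$-competitiveness on ordered unit-price inputs, where $r=\varphi^2$. Let $A$ be the cost so far of the continuous process. It pays $C^{(\mathrm p)}$ for each publication and pays at rate $d_{j,t}$ for each pending $H_j$. The policy pays no more than the process in any step.

Since the input is ordered, older transactions always have levels at least as high as newer ones. Each publication contains the oldest pending transaction, so there are finitely many in each step.

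**The invariant.** Call the delay paid for mature pending transactions *overflow*. Let $D$ be the sum of all levels plus all overflow so far. Then
$$A+Z+\sum_{H_j\text{ pending}}y_j=rD.$$
Indeed, by the table of rates, each transaction raises both sides at the same rate. A publication adds $\beta+\alpha|N|$ to $A$ and removes the same total from the other two terms. Since $Z\ge0$, we get $A\le rD$.

The publications divide time into periods. Call a period *fresh* if it is the first one or follows a publication that emptied the queue.

**A fresh period has overflow at most $\beta$.** Its oldest pending transaction arrived during the period. Before any overflow occurs, this transaction has matured and paid $(r-2)\alpha=\alpha/\varphi$ into the fund. An overflow of $\beta$ adds $(r-1)\beta=\varphi\beta$. The sum is $Z^*$, so the period ends by then.

**Other periods have no overflow.** Suppose a publication of $N$ leaves $H_i$ as the oldest pending transaction. Let $I=\sum_{H_j\in N}(\alpha-y_j)$ and $g=\alpha-y_i$ at that moment, and let $Z'$ be the remaining fund. The publishing rule gives
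$$Z'+I\ge Z^*-\beta,\qquad 0\le Z'<g\le\alpha.$$
There is no overflow and no publication until $H_i$ matures. If it does mature, all of $N$ has matured by then. The fund is then at least
$$\begin{aligned}
Z'+rI+(r-2)g&\ge r(Z'+I)-Z'\\
&\ge r(Z^*-\beta)-\alpha=\varphi(\alpha+\beta)-\alpha=Z^*.
\end{aligned}$$
So the next publication happens at that very moment.

**Every schedule costs at least $D$.** Consider $D$ at the end of step $T$, and any schedule through step $T$. In step $t$, transaction $H_j$ adds at most $d_{j,t}$ to $D$. The schedule pays this amount if it leaves $H_j$ pending.

It remains to cover what each batch $N'$ of the schedule, published at step $\tau$, adds to $D$ from that step on. Its levels add at most $\alpha|N'|$. A transaction overflows only in a fresh period during which it arrived. The members of $N'$ arrived no later than $H_\tau$, so from step $\tau$ on they can overflow only in the period containing the arrival of $H_\tau$. This adds at most $\beta$. The total is at most $C^{(\mathrm p)}(N')$, as required. ∎

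### A.7 Theorem 6

Choose $r$ with $\max(r_0,2)<r<\varphi^2$. Then $\sum_{k\ge1}kr^{-k}=r/(r-1)^2>1$. Choose $k_0$, set $B=3^{k_0}$, and choose an integer $\ell>6(1+B)$, so that
$$\sum_{k=1}^{k_0}kr^{-k}>1+2/\ell.\tag{7}$$
Let $\beta=1$, $\alpha=\ell^{-3}$ and $n=B\ell^3$. Let $C^{(\mathrm d)}(i)=0$ for $i\le n$ and $C^{(\mathrm d)}(i)=\alpha$ for $i>n$. Take $\gamma<1$ with $r_0\gamma^{-2n}\le r$.

For each $\theta\le2n$, the price $P_t=\mathbf 1[t\le\theta]$ is fair. Suppose a deterministic model-free policy is $r_0$-optimal. Let $A(\theta)$ be its undiscounted cost through step $\theta$ while the price is $1$. Let $O(\theta)$ be the least such cost of any schedule. Then $A(\theta)\le rO(\theta)$. Only the first $(\theta-n)^+$ transactions can incur delay by step $\theta$, and they can be published together at step $n$. Hence
$$O(\theta)\le1+\alpha(\theta-n)^+.$$

At price $1$, let $t_k$ be the step of the policy's $k$-th publication. Let $m_k$ be the number of transactions in its first $k$ publications, and put $x_k=\alpha m_k$, with $x_0=0$. Let $z$ be the delay it pays before $t_1$. We show by induction that, for $1\le k\le k_0$,
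$$t_k\le n+m_{k-1}+\ell^2,\qquad z+k+x_k\le r(1+x_{k-1}+1/\ell),\qquad x_k+3\le3^{k+1}.\tag{8}$$

The bound $x_{k-1}+3\le3^k$ ensures that $\theta=n+m_{k-1}+\ell^2$ is at most $2n$. If $t_k>\theta$, then for each $i\le\ell^2$ the policy pays delay on at least $i$ transactions at step $n+m_{k-1}+i$. This gives
$$A(\theta)\ge\alpha\ell^4/2=\ell/2>r(1+B)\ge rO(\theta),$$
a contradiction. So the first claim in (8) holds. The second follows from $A(t_k)\le rO(t_k)$, and the third follows from the second.

Never publishing shows that $O(t_1)\le z+1/\ell$. For $k=1$ we may therefore strengthen the second claim to
$$z+1+x_1\le r\big(\min(z,1)+1/\ell\big).$$
Multiply the $k$-th inequality by $r^{-k}$ and sum over $k\le k_0$. The terms in $x_k$ telescope, leaving a non-negative term on the left. With $S=\sum_{k=1}^{k_0}r^{-k}\le1$, we get
$$zS+\sum_{k=1}^{k_0}kr^{-k}\le\min(z,1)+S+2/\ell.$$
Since $\min(z,1)-zS\le1-S$, this contradicts (7). ∎

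### A.8 Proposition 1

Consider the policy that publishes the whole queue whenever $P_t\le t^{-2}$. It pays at most $j^{-2}$ to publish $H_j$, so its total publishing cost is below $2$. Its delay cost at step $t$ is zero unless $P_t>t^{-2}$, and is always at most $ct(t+1)$. By Markov's inequality,
$$\Pr[P_t>t^{-2}]\le t\,\mathbb E\sqrt{P_t}=t\sqrt{P_1}\,e^{-\sigma^2(t-1)/8}.$$
The expected delay costs are thus summable without discounting, so $C^*$ is bounded uniformly in $\gamma$.

The threshold policy publishes $H_t$ at step $t$ whenever $P_t\le2c/(1-\gamma)$. Its cost is therefore at least
$$\sum_t\gamma^t\,\mathbb E\Big[P_t\,\mathbf 1\big[P_t\le2c/(1-\gamma)\big]\Big].$$
As $\gamma\to1$, monotone convergence shows that this tends to $\sum_t\mathbb E[P_t]=\sum_tP_1=\infty$. ∎

### A.9 Theorem 7

Let $r=2+\kappa$. When the policy waits, the left side of (5) minus the right side is increasing in $x'$. It is non-positive at $x'=x$ and positive at $x'=1$. Hence $x\le x'<1$.

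Define $f(x)=1+(1+\kappa)(1-x)$. For $x\in[0,1]$,
$$1\le f(x)\le r,\qquad 1+\kappa f(x)=(1+\kappa)(1+\kappa-\kappa x).$$
Call a pool *marked* if $\pi'$ has already published one of the transactions that our policy has pending in it. Let $\psi=f(x)$ for a marked pool and $\psi=x$ otherwise. A pool with no pending transactions has $\psi=0$.

Since $\alpha\beta=0$, a batch takes exactly $b$ gas for each pool it meets. The costs of both policies therefore split among the pools. Let $\psi$ and $\psi'$ be a pool's values before and after step $t$. We claim that, for each pool,
$$(\text{our cost})+(bP_t+\kappa c_{\min})\psi'-bP_t\psi\le r\cdot(\text{cost of }\pi').\tag{9}$$
This is trivial if the pool has nothing pending. Otherwise $c\ge c_{\min}$. Let $\pi'$ move first, and consider three cases.

1. *The pool stays unmarked.* Then $\pi'$ pays at least $c$. If we publish, the left side is $bP_t(1-x)\le c$. If we wait, (5) bounds it by $c+c(1+\kappa-\kappa x')+\kappa cx'=rc$.
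2. *The pool was already marked.* If we publish, the left side is $bP_t(1-f(x))\le0$. If we wait, it is at most $c\,(1+\kappa f(x'))-(1+\kappa)\,bP_t(x'-x)$, which is zero by (5).
3. *The pool becomes marked.* Then $\pi'$ pays at least $bP_t$. The left side exceeds its value in case 2 by $bP_t(f(x)-x)\le rbP_t$.

Let $\Psi_t\ge0$ be the sum of $\psi$ over all pools after step $t$, with $\Psi_0=0$. Summing (9) gives
$$C_t+(bP_t+\kappa c_{\min})\Psi_t\le rC'_t+bP_t\Psi_{t-1}.$$
By (4),
$$\mathbb E\big[\gamma^{t+1}bP_{t+1}\Psi_t\big]\le\mathbb E\big[\gamma^t(bP_t+\kappa c_{\min})\Psi_t\big].$$
Multiply the first of these inequalities by $\gamma^t$ and argue by induction as in A.1. This yields $C(\pi)\le rC(\pi')$. ∎
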